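# A short direct proof of Altman's general separation theorem for mappings

Claude

*Autonomous unpublished manuscript*

Two questions are treated in this note:

(a) A simpler proof of the general separation theorem for mappings ([1], Theorem 1).

(b) The exact condition for its conclusion to hold when the associated set $W$ has an internal point.

Ad (a). The theorem on inequalities of Mazur and Orlicz [6] was proved again by Sikorski [10] and by Pták [8], and was generalized by Mil'man [7]. For later developments see Simons [11]. In 1970 Altman [1] passed from functionals to mappings with values in ordered linear spaces. His theorem gives a non-trivial pair of non-positive linear functionals solving a system of two inequalities and one equation. It requires certain order relations between the mappings, an internal point in a set $W$ built from them, and a consistency condition.

The only earlier proof known to us is Altman's own. It verifies that $W$ is convex and applies the basic separation theorem ([3], p. 412), which rests on the Minkowski functional and the Hahn–Banach theorem. Five inequalities are then extracted by special choices of the parameters, four of them by a passage to the limit. Lastly, four cases are examined in order to reach the points left out of $W$. The basic separation theorem is itself a special case of the result to be proved (Remark 2), so the essential difficulty lies in that quotation.

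The proof below quotes neither a separation theorem nor an extension theorem. A reflection gives the three conditions the same form and merges the four cases into one comparison. The whole system then says that a single functional is non-positive on a single wedge. This functional is obtained from Zorn's lemma and the connectedness of the real line, and all the required inequalities follow at once.

The order comparisons used here are Altman's. The device of a maximal subspace avoiding a cone, combined with connectedness, is classical for open convex sets in linear topological spaces; see [9], Chapter II, § 3, and the account in [4], § 3. It is also close to the treatment of maximal order ideals by Kadison [5] and Bonsall [2]. We claim no novelty for the device. We use it in a reduced form, which needs no topology on the space and in which the connectedness argument directly produces the value of the functional.

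Ad (b). The consistency condition of [1] means that $0\notin W$. It is sufficient but in general not necessary. Under the same order relations, and still assuming that $W$ has an internal point, our argument shows that a solution exists exactly when $0$ is not an internal point of $W$.

Sections 1 and 2 fix the problem and the hypotheses. Section 3 contains the theorem and its complete proof. Question (b) is answered in section 4. The theorems of [1] on saddle-points, duality and conjugate functions are not discussed.

Throughout, $E,Y,Z$ are real linear spaces. The spaces $Y$ and $Z$ are ordered by convex cones $K_Y$ and $K_Z$ containing $0$, and $K_Y\cap -K_Y=\{0\}$. The case $K_Z=\{0\}$ is allowed. We order $V=Y\times Z$ by the cone $K=K_Y\times K_Z$. Linear functionals are not assumed to be continuous. The remaining terms are explained in the Appendix.

**1. Separation problem.** For $i=0,1,2$ let $X_i\subset E$, let $a_i\colon X_i\to Y$ and $b_i\colon X_i\to Z$ be mappings, and write
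$$c_i=(a_i,b_i)\colon X_i\to V.$$
A pair of linear functionals $y_0^*$ on $Y$ and $z_0^*$ on $Z$ is the same thing as one linear functional $\varphi(y,z)=y_0^*(y)+z_0^*(z)$ on $V$. We have $y_0^*\leqslant0$ and $z_0^*\leqslant0$ if and only if $\varphi\leqslant0$ on $K$. We look for a non-zero $\varphi$ of this kind such that

$$\varphi\circ c_2\leqslant0\ \text{ on }X_2,\qquad \varphi\circ c_0=0\ \text{ on }X_0,\qquad \varphi\circ c_1\geqslant0\ \text{ on }X_1. \tag{1}$$

**2. Assumptions.** We suppose that

$$X_0=-X_0,\qquad c_0(-x)=-c_0(x)\ \text{ for }x\in X_0, \tag{2}$$

$$c_1\leqslant c_0\ \text{ on }X_1\cap X_0,\qquad c_0\leqslant c_2\ \text{ on }X_0\cap X_2. \tag{3}$$

Let $\tilde X_1$ and $\tilde X_2$ be disjoint subsets of $((-X_1)\cap X_2)\setminus X_0$ such that

$$c_2(x)+c_1(-x)\geqslant0\ \text{ for }x\in\tilde X_1,\qquad c_2(x)+c_1(-x)\leqslant0\ \text{ for }x\in\tilde X_2. \tag{4}$$

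Let $X_1'$ and $X_2'$ be any sets with

$$X_1\setminus(X_0\cup-\tilde X_2)\subset X_1'\subset X_1,\qquad X_2\setminus(X_0\cup\tilde X_1)\subset X_2'\subset X_2. \tag{5}$$

We denote by $W$ the set of all vectors

$$\sum_j t_j''c_2(x_j'')-\sum_j t_j^0c_0(x_j^0)-\sum_j t_j'c_1(x_j')+(y_K,z_K). \tag{6}$$

Here the sums are finite, the coefficients are non-negative, $x_j''\in X_2'$, $x_j^0\in X_0$, $x_j'\in X_1'$, $y_K\in K_Y$, $z_K\in K_Z$, and the following restrictions are imposed:

$$\sum_j t_j''\leqslant1,\qquad\sum_j t_j^0\leqslant1,\qquad\sum_j t_j'\leqslant1,\qquad y_K\neq0. \tag{7}$$

These assumptions cover those of [1]. There it is further required that $c_1(0)\leqslant0\leqslant c_2(0)$, that $c_1\leqslant c_2$ on $X_1\cap X_2$, and that $\tilde X_2$ contain every point of $((-X_1)\cap X_2)\setminus X_0$ satisfying the second inequality in (4). We shall not need this.

In [1] the sets $X_1'$ and $X_2'$ are formed by adjoining $\tilde X_0=((-X_1)\cap X_2)\setminus(X_0\cup\tilde X_1\cup\tilde X_2)$ to the two left-hand sets in (5). For $X_1'$ the set $-\tilde X_0$ is presumably intended, since $c_1$ has to be defined on $X_1'$. Relation (5) holds under this reading, and also under the literal one whenever (6) makes sense.

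**3. The general separation theorem for mappings.**

THEOREM 1 (Altman). *Let the assumptions of section 2 hold and let $W$ have an internal point. Suppose that, for all finite systems of points and coefficients admitted in* (6) *and* (7),

$$\begin{aligned}&\sum_j t_j^0b_0(x_j^0)+\sum_j t_j'b_1(x_j')-\sum_j t_j''b_2(x_j'')\in K_Z\\ \textit{implies}\quad&\sum_j t_j^0a_0(x_j^0)+\sum_j t_j'a_1(x_j')-\sum_j t_j''a_2(x_j'')\notin K_Y\setminus\{0\}.\end{aligned} \tag{8}$$

*Then* (1) *is satisfied by some linear functionals $y_0^*\leqslant0$ and $z_0^*\leqslant0$, not both zero.*

Proof. Condition (8) says precisely that $0\notin W$. Let $C$ be the wedge of all vectors (6), without the restrictions (7). Then $C$ contains $K$ and $W$.

(i) *It suffices to find a linear functional $\varphi\neq0$ with $\varphi\leqslant0$ on $C$.* Put
$$d_0=c_0,\qquad d_1(x)=-c_1(-x),\qquad d_2=c_2,$$
with domains $D_0=X_0$, $D_1=-X_1$, $D_2=X_2$. By (2), system (1) means that $\varphi$ is non-positive on all values of $d_0,d_1,d_2$, so we only have to see that these values lie in $C$.

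The wedge $C$ contains $d_0(D_0)$, $d_1(D_1')$ and $d_2(D_2')$, where $D_1'=-X_1'$ and $D_2'=X_2'$. For $\{i,k\}=\{1,2\}$ the assumptions of section 2 give
$$D_i\setminus D_i'\subset D_0\cup\tilde X_k,\qquad d_i\geqslant d_0\ \text{ on }D_i\cap D_0,\qquad d_i\geqslant d_k\ \text{ on }\tilde X_k\subset D_k'.$$
Hence every remaining value of $d_i$ lies in $C+K=C$.

(ii) *A cone not containing $0$.* We have

$$v\in C+W\quad\Longrightarrow\quad\delta v\in W\ \text{ for all sufficiently small }\delta>0. \tag{9}$$

Indeed, $v$ has the form (6) with $y_K\neq0$, because $K_Y\cap-K_Y=\{0\}$, and a small factor $\delta$ restores the bounds in (7). In particular $0\notin C+W$. Fix an internal point $e$ of $W$. Then $-e\notin C$, so the set
$$G=\{p+re\colon\ p\in C,\ r>0\}$$
does not contain $0$. It contains $e$ and is closed under addition and under multiplication by positive numbers.

(iii) *The functional.* By Zorn's lemma there is a maximal linear subspace $H$ of $V$ disjoint from $G$. Given $v\in V$, consider the sets of real numbers
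$$T_+=\{t\colon\ v+te\in G+H\},\qquad T_-=\{t\colon\ -(v+te)\in G+H\}.$$
They are open, because $r$ ranges over an open half-line in the definition of $G$. They are disjoint, because $G+H$ is closed under addition and does not contain $0$. They are non-empty, because $e\pm\delta v\in C$ for some $\delta>0$, whence $2/\delta\in T_+$ and $-2/\delta\in T_-$.

Since the real line is connected, some $t$ belongs to neither set. For this $t$ no non-zero multiple of $v+te$ lies in $G+H$, so the subspace $H+\mathbb R(v+te)$ is still disjoint from $G$. By maximality, $v+te\in H$.

As $e\notin H$, we have shown that $V=H\oplus\mathbb Re$. Thus the relation
$$v+\varphi(v)e\in H$$
defines a linear functional $\varphi$ with $\varphi(e)=-1$. If $\varphi(p)>0$ for some $p\in C$, then $p+\varphi(p)e\in G\cap H$, which is impossible. Hence $\varphi\leqslant0$ on $C$. ∎

Remark 1. The continuity assertion of [1], Remark 4, for a set $W$ with an interior point comes from the same construction. Let $Y$ and $Z$ be linear topological spaces and take for $e$ an interior point of $W$. Then $|\varphi|\leqslant1$ on $(W-e)\cap(e-W)$, which is a neighbourhood of $0$. Hence $y_0^*$ and $z_0^*$ are continuous.

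Remark 2. Theorem 1 contains the basic separation theorem. Let $M$ and $N$ be disjoint non-empty convex subsets of a real linear space $Y$, and let $M$ have an internal point. Put
$$K_Y=\{t(m-n)\colon\ t\geqslant0,\ m\in M,\ n\in N\}.$$
Since $M-N$ is convex and does not contain $0$, this is a convex cone with $K_Y\cap-K_Y=\{0\}$. Take $E=Z=X_0=X_1=X_2=\{0\}$ and let all the mappings vanish. Then (8) is trivial, and $W$ has an internal point because it contains $(M-N)\times\{0\}$. Theorem 1 gives $y_0^*\neq0$ with $y_0^*(m)\leqslant y_0^*(n)$ for all $m\in M$ and $n\in N$.

**4. The necessary and sufficient condition.** Condition (8) was used above only to show that $-e\notin C$. This observation answers question (b).

THEOREM 2. *Let the assumptions of section 2 hold and let $W$ have an internal point. Then* (1) *is satisfied by some linear functionals $y_0^*\leqslant0$ and $z_0^*\leqslant0$, not both zero, if and only if $0$ is not an internal point of $W$.*

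Proof. A solution $\varphi$ is non-positive on every vector (6). Since it takes a positive value somewhere on $V$, the point $0$ cannot be internal to $W$.

Conversely, suppose that there is no solution, and let $e$ be an internal point of $W$. By the proof of Theorem 1 we must have $-e\in C$. For any $v\in V$ choose $\varepsilon>0$ with $e+\varepsilon v\in W$. Then
$$\varepsilon v=-e+(e+\varepsilon v)\in C+W.$$
By (9), which does not depend on (8), we get $\delta v\in W$ for all sufficiently small $\delta>0$. Applying this to $v$, $-v$ and $0$, we see that $0$ is an internal point of $W$. ∎

Remark 3. The condition of Theorem 2 is strictly weaker than (8). Let $Y=\mathbb R^2$ be ordered by the closed positive quadrant. Let $Z=\{0\}$, $E=\mathbb R$, $X_0=X_1=\{0\}$ and $X_2=\{0,1\}$. Put $a_2(1)=(-1,0)$ and let all other values of the mappings be zero. The assumptions of section 2 hold, and $W$ has an internal point. We have $0\in W$, so (8) fails. Nevertheless $y_0^*(y_1,y_2)=-y_2$ solves (1).

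## APPENDIX

Definition. A point $e$ of a subset $M$ of a real linear space $L$ is *internal* to $M$ if, for every $v\in L$, we have $e+\delta v\in M$ whenever $|\delta|$ is sufficiently small.

Definition. A *wedge* is a non-empty subset of $L$ closed under addition and under multiplication by non-negative numbers. If $L$ is ordered by a convex cone $K$, then $u\geqslant v$ means $u-v\in K$. For a linear functional $f$, the notation $f\leqslant0$ means that $f$ is non-positive on $K$.

Zorn's lemma is used in the following form. *A non-empty family of sets which contains the union of each of its non-empty chains has a member that is maximal under inclusion.* In section 3 the family consists of the linear subspaces disjoint from $G$. It is non-empty because $0\notin G$.

## References

[1] M. Altman, *A general separation theorem for mappings, saddle-points, duality and conjugate functions*, Studia Math. 36 (1970).

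[2] F. F. Bonsall, *Sublinear functionals and ideals in partially ordered vector spaces*, Proc. London Math. Soc. (3) 4 (1954), pp. 402–418.

[3] N. Dunford and J. T. Schwartz, *Linear operators*, Part I: *General theory*, New York 1958.

[4] F. J. Fernández y Fernández Arroyo, *The Hahn–Banach Theorem: a proof of the equivalence between the analytic and geometric versions*, arXiv:1812.09198.

[5] R. V. Kadison, *A representation theory for commutative topological algebra*, Mem. Amer. Math. Soc. 7 (1951).

[6] S. Mazur et W. Orlicz, *Sur les espaces métriques linéaires, II*, Studia Math. 13 (1953), pp. 137–179.

[7] D. P. Mil'man, *Separators of non-linear functionals and their linear extensions*, Izv. Akad. Nauk SSSR, ser. Mat., 27 (1963), pp. 1189–1211 (in Russian).

[8] V. Pták, *On a theorem of Mazur and Orlicz*, Studia Math. 15 (1956), pp. 365–366.

[9] H. H. Schaefer, *Topological vector spaces*, New York–Berlin 1971.

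[10] R. Sikorski, *On a theorem of Mazur and Orlicz*, Studia Math. 13 (1953), pp. 180–182.

[11] S. Simons, *Bootstrapping the Mazur–Orlicz–König theorem*, arXiv:1512.08020.
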